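# LOWER BOUNDS FOR THE EXTENSION OF PIECEWISE LINEAR-QUADRATIC CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Constraints are often built into a convex function by giving it the value $\infty$ outside a set $D$. To return to a finite function one has to extend it beyond $D$, preferably within the class one started from. This step is central to Poliquin's proof [7] that the subgradient mapping of an amenable function $g\circ F$ is proto-differentiable. There $g$ is a piecewise linear-quadratic convex function, and it is replaced by its inf-convolution with a multiple of the $\ell_1$ norm, which is finite and again piecewise linear-quadratic.

The construction has two drawbacks. It can produce exponentially many pieces, and it can give the finite function a kink at boundary points where $g$ is differentiable from inside. We show that neither drawback can be removed in general by a different construction, in the following precise senses.

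Suppose that the gradients of $g$ have $\ell_\infty$ norm at most 1, and let $L$ be the largest norm of a subgradient of the extension at a point of $D$. Poliquin's extension achieves $L\le 1$. In Section 4 we exhibit a function with $m$ pieces on a polytope in $\mathbf R^m$ for which every piecewise linear-quadratic convex extension with $L<3$ needs at least

$$2^{\lceil (3-L)m/2\rceil}-1$$

different quadratics beyond one facet. This number is attained when $L=3-2k/m$ and $k$ divides $m$. The constant 3 is the exact threshold for crossing a single facet: any such $g$ can be continued across any one facet with subgradients of norm at most 3, at most doubling the number of pieces along that facet. For the Euclidean norm the threshold is $\sqrt2$. Subgradients are restricted only on $D$, so these bounds owe nothing to behaviour at infinity. They rest on a maximum principle for normal derivatives, proved in Section 3.

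In Section 5 we ask for an extension whose subgradients on $D$ are only those forced by $g$. For a strongly convex function of three variables with three pieces, no piecewise linear-quadratic convex extension has this property. To come within $\epsilon$ of it, on the order of $1/\epsilon$ pieces are necessary and sufficient. For strongly convex functions on polytopes we determine exactly when such an extension exists.

Without the piecewise linear-quadratic requirement, keeping the Lipschitz constant is classical; see McShane [5] and Hiriart-Urruty [2], and Mudarra [6] for sharp results on $C^1$ convex extensions. The closest negative result known to us is due to Drori [1], who showed that the Lipschitz constant of the *gradient* cannot always be kept. It is also familiar that the squared distance to a polyhedron has one piece for each face (see Robinson [8]), and that a maximum of quadratics need not be piecewise linear-quadratic (see [10], Chapter 10). These two facts describe particular functions, whereas our bounds apply to every extension. We know of no earlier bounds of this kind.

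Our results concern the extension step of [7], not its proto-differentiation theorem. We do not decide whether some constant $L$ always permits an extension of polynomial size across all facets at once.

The mechanism can be seen in two variables. The function $\frac12(|x|+t)^2$ is convex for $t\ge0$, but the same formula has a concave ridge for $t<0$. The extension $\frac12(|x|+t_+)^2$ adds one piece and a kink along $t=0$. The extension $\frac12(|x|+t)_+^2$ has no new kink, but uses three pieces to round off the ridge. When $x\in\mathbf R^n$, rounding off a peak takes at least $2^{n+1}-1$ pieces, however it is done.

**2. Piecewise linear-quadratic functions and their extensions.** We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, and $t_+=\max\{t,0\}$. A convex set is *solid* if it has nonempty interior.

*Definition 2.1.* A real function on a solid polyhedron $D$ is *piecewise linear-quadratic* (PLQ) if $D$ is the union of finitely many solid polyhedra $P$, the *pieces*, on each of which the function equals a polynomial $q_P$ of degree at most two. An *extension* of a PLQ convex function $g$ on $D\subset\mathbf R^m$ is a PLQ convex function $\hat g:\mathbf R^m\to\mathbf R$ that equals $g$ on $D$.

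Several pieces may share a quadratic, so a lower bound on the number of different quadratics also bounds the number of pieces. A PLQ function is continuous. It is convex exactly when each $q_P$ is convex and the normal derivative has a nonnegative jump across each wall between pieces; to see this, restrict it to lines in general position.

For $y\in D$ put

$$\partial_0g(y)=\operatorname{conv}\{\nabla q_P(y):y\in P\}.$$

If $g=\infty$ off $D$, then $\partial g(y)=\partial_0g(y)+N_D(y)$; see [9], Theorem 25.6. Every extension satisfies

$$\partial_0g(y)\subset\partial\hat g(y)\subset\partial g(y)\qquad(y\in D).\tag{2.1}$$

We measure the subgradients of an extension by

$$L(\hat g)=\sup\{\|v\|_\infty: v\in\partial\hat g(y),\ y\in D\}.$$

PROPOSITION 2.2. (Poliquin [7], Proposition 4.3 and Corollary 4.5) *Let $g$ be PLQ and convex on a polytope $D$, with $\|\nabla q_P\|_\infty\le1/\alpha$ on each piece $P$. Then*

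$$g_\alpha(y)=\min_{z\in D}\{g(z)+(1/\alpha)\|y-z\|_1\}$$

*is an extension of $g$, and $L(g_\alpha)\le1/\alpha$.*

That $g_\alpha$ is PLQ comes from Sun's conjugacy theorem [11]. A single facet can be crossed with few pieces if a constant factor is given up.

PROPOSITION 2.3. *Let $g$ be PLQ and convex on $D$, with $N$ pieces, and 1-Lipschitz for some norm. Let $E$ be a facet of $D$. Then $g$ has a PLQ convex continuation to a polyhedron whose interior contains $\operatorname{ri}E$, with the following properties. Near $\operatorname{ri}E$ it uses at most $N$ new pieces, and its subgradients on $\operatorname{ri}E$ have dual norm at most 3. For the Euclidean norm, 3 may be replaced by $\sqrt2$.*

*Proof.* Let $\lambda$ be affine, with $\lambda=0$ on $E$, $\lambda\le0$ on $D$, and $\nabla\lambda$ of dual norm 1. Choose a unit vector $e$ with $\langle\nabla\lambda,e\rangle=1$. On $D+\mathbf R_+e$ consider the convex function

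$$\min\{g(y-te)+t:\ t\ge0,\ y-te\in D\}.$$

By the Lipschitz condition the least feasible $t$ is optimal. So the function is PLQ, equals $g$ on $D$, and equals $g(y-\lambda(y)e)+\lambda(y)$ on $E+\mathbf R_+e$. Its gradients on the last set have the form $v+(1-\langle v,e\rangle)\nabla\lambda$, with $v$ of dual norm at most 1. Their dual norm is at most 3. In the Euclidean case $\nabla\lambda=e$, and their length is at most $\sqrt2$. ∎

**3. A maximum principle for normal derivatives.** In this section $U\subset\mathbf R^n$ is a solid polytope and $\Phi(x,s)$ is a PLQ function on $U\times\mathbf R_+$. We assume that $\Phi+\rho|\cdot|^2$ is convex for some $\rho$, and that $\Phi(\cdot,0)$ is a single polynomial $p$ of degree at most two. The normal derivative is

$$\ell(x)=\lim_{s\downarrow0}\frac{\Phi(x,s)-\Phi(x,0)}{s}.$$

LEMMA 3.1. *If $x\in\operatorname{int}U$ and $(x,0)$ belongs to the piece $P$, then $\nabla q_P(x,0)=(\nabla p(x),\ell(x))$. In particular, $\ell$ is continuous and piecewise affine on $\operatorname{int}U$.*

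*Proof.* Subtract $p$. The directional derivative of $\Phi$ at $(x,0)$ is then sublinear on $\mathbf R^n\times\mathbf R_+$ and zero on $\mathbf R^n\times\{0\}$. It is therefore the linear function $(h,s)\mapsto s\ell(x)$. It agrees with the derivative of $q_P$ on the tangent cone to $P$, which is solid. ∎

The next lemma contains the counting argument. The idea of counting subspaces through their exterior products is borrowed from combinatorics; see Lovász [4].

LEMMA 3.2. *Suppose that, for some $a\in\mathbf R^n$, the function $\ell-\langle a,\cdot\rangle$ has a strict local maximum at $\bar x\in\operatorname{int}U$. Then the pieces containing $(\bar x,0)$ carry at least $2^{n+1}-1$ different quadratics.*

*Proof.* To a quadratic $q(x,s)$, with $Q=\nabla^2_{xx}q$ and $c=\nabla_x\partial_sq$, attach the subspace

$$\Gamma(q)=\{(h,\langle c,h\rangle):Qh=0\}\subset\mathbf R^{n+1}.$$

The Plücker vector of a $j$-dimensional subspace is the exterior product of a basis; for $j=0$ it is 1. We prove the following statement by induction on $n$.

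$(*)$ *For each $j=0,\dots,n$, the Plücker vectors of those $\Gamma(q_P)$ that have dimension $j$ and satisfy $(\bar x,0)\in P$ span $\Lambda^j\mathbf R^{n+1}$.*

This gives at least $\sum_{j=0}^n\binom{n+1}{j}=2^{n+1}-1$ different subspaces, and hence the lemma. For $n=0$ the statement is clear, so let $n\ge1$.

Translate $\bar x$ to 0 and subtract $p(x)+s(\ell(0)+\langle a,x\rangle)$ from $\Phi$. The subtraction of $p$ does not affect the count, so we assume $p=0$ throughout the induction. The subtraction of the second term changes all the $\Gamma(q_P)$ by one linear automorphism of $\mathbf R^{n+1}$, and does not affect $(*)$.

By Lemma 3.1, the quadratics of the pieces at the origin are now quadratic forms. Near the origin these pieces coincide with cones. We may thus take $\Phi$ to be defined on $\mathbf R^n\times\mathbf R_+$ and positively homogeneous of degree two, with these cones as its pieces. Convexity of $\Phi+\rho|\cdot|^2$ persists by scaling. The function $\ell$ is positively homogeneous, and $\ell(x)\le-2\eta|x|$ for some $\eta>0$.

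Consider first $j=0$. By Lemma 3.1 and compactness, $\partial_sq_P(x,s)\le-\eta$ whenever $(x,s)\in P$, $|x|=1$ and $s$ is small enough. So $\Phi(x,s)\le-\eta s$ at such points. Homogeneity gives

$$\Phi(x,1)\le-\eta|x|\quad\text{for large }|x|.$$

Consequently, for every $v$ with $|v|<\eta$, the function $\Phi(\cdot,1)-\langle v,\cdot\rangle$ attains a maximum at some $x$. Its directional derivative there is sublinear and nonpositive, hence zero. The sections of the pieces at $s=1$ are solid, so $\nabla_xq_P(x,1)=v$ for any $P$ containing $(x,1)$. The ranges of the finitely many affine maps $\nabla_xq_P(\cdot,1)$ therefore cover a ball. One of these maps is invertible, and for that piece $\Gamma(q_P)=\{0\}$.

Now let $j\ge1$. The set $W=\operatorname{conv}\{x:\ell(x)\ge-1\}$ is a polytope with 0 in its interior. Let $b$ be a vertex of $W$, so that $\ell(b)=-1$. Let $H=b+H_0$ be a supporting hyperplane that meets $W$ only at $b$. Then $\ell|_H$ has a strict maximum at $b$. The cones $P$ containing $(b,0)$ have solid sections in $H\times\mathbf R_+$, because $0\notin H$. So the induction hypothesis applies to the restriction of $\Phi$ to $H\times\mathbf R_+$, at $(b,0)$.

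Let $q$ be the quadratic of one of these cones, and $q'$ its restriction. Lemma 3.1 gives $Qb=0$ and $\langle c,b\rangle=-1$. If $h\in H_0$ and $Qh\perp H_0$, then also $Qh\perp b$, so $Qh=0$. Hence

$$\Gamma(q)=\mathbf R(b,-1)\oplus\Gamma(q').$$

By induction, the $\Gamma(q')$ of dimension $j-1$ have Plücker vectors spanning $\Lambda^{j-1}(H_0\times\mathbf R)$. Since $H_0\times\mathbf R$ is complementary to $(b,-1)$, the span in $(*)$ contains

$$(b,-1)\wedge\Lambda^{j-1}\mathbf R^{n+1}.$$

As $b$ runs through the vertices of $W$, the vectors $(b,-1)$ span $\mathbf R^{n+1}$. This proves $(*)$. ∎

A convex function attains its maximum over a polytope at a vertex. When $\Phi$ has few quadratics, $\ell$ behaves almost in the same way.

THEOREM 3.3. *Suppose that $\Phi$ has $K$ different quadratics, and let $T\subset\operatorname{int}U$ be a polytope. Then $\ell$ attains its maximum over $T$ on a face whose dimension $d$ satisfies $2^{d+1}-1\le K$.*

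*Proof.* Subdivide $T$ into polytopes on which $\ell$ is affine. For $a$ outside finitely many hyperplanes, $\ell-\langle a,\cdot\rangle$ takes different values at their vertices, and so has a unique maximizer on $T$. This point is in the relative interior of a face $G$, say of dimension $d$. The restriction of $\Phi$ to $(U\cap\operatorname{aff}G)\times\mathbf R_+$ has at most $K$ different quadratics. By Lemma 3.2, $2^{d+1}-1\le K$. Now let $a\to0$; the union of the faces that satisfy this inequality is closed. ∎

**4. The size of the subgradients and the number of pieces.** Let $m\ge2$, $S(y)=y_1+\dots+y_m$, and $\mathbf 1=(1,\dots,1)$. On the polytope

$$D=\{y\in\mathbf R^m: S(y)\le0,\ \ y_i-y_j-S(y)\le2\text{ for all }i\ne j\}$$

define

$$g(y)=S(y)+\max_i\tfrac12|y-S(y)e_i|^2.\tag{4.1}$$

This is a maximum of convex quadratics. When $S(y)\le0$, the $i$th one is active where $y_i$ is a largest coordinate, so $g$ is PLQ with $m$ pieces. On the $i$th piece,

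$$\partial_ig=1,\qquad \partial_jg=1-(y_i-y_j-S(y))\in[-1,1]\quad(j\ne i).\tag{4.2}$$

Thus every extension has $L(\hat g)\ge1$, and Poliquin's extension $g_1$ has $L(g_1)=1$. The following is our main result.

THEOREM 4.1. *Let $g$ be given by* (4.1).

(a) *Every extension $\hat g$ with $L=L(\hat g)<3$ has at least*

$$2^{\lceil(3-L)m/2\rceil}-1$$

*different quadratics in the half-space $S>0$.*

(b) *If $k$ divides $m$, there is an extension with $L(\hat g)\le3-2k/m$ that has $m$ pieces in $S\le0$ and $2^k-1$ pieces in $S\ge0$.*

*Proof.* (a) Put $k=\lceil(3-L)m/2\rceil-1$. Then $0\le k\le m-1$ and $L<3-2k/m$. There is nothing to prove if $k=0$. Let $k\ge1$, and suppose that there are fewer than $2^{k+1}-1$ quadratics.

Take for $U$ the facet $D\cap\{S=0\}$, regarded as a subset of its hyperplane, and let

$$\Phi(x,s)=\hat g\big(x+(s/m)\mathbf 1\big).$$

Since $\Phi(x,0)=\frac12|x|^2$, Section 3 applies. By convexity,

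$$\ell(0)\ge-g'(0;-\mathbf 1/m)=1.$$

By Lemma 3.1, the pieces on the side $S\ge0$ have gradient $x+\ell(x)\mathbf 1$ at $x\in\operatorname{ri}U$. This vector belongs to $\partial\hat g(x)$, so

$$\max_ix_i+\ell(x)\le L\qquad(x\in\operatorname{ri}U).\tag{4.3}$$

For $0<\theta<1$, the polytope

$$T=\big\{2\theta\big(u-(k/m)\mathbf 1\big):u\in[0,1]^m,\ S(u)=k\big\}$$

contains 0 and lies in $\operatorname{ri}U$. Theorem 3.3 provides a point $x$ on a face of $T$ of dimension less than $k$, with $\ell(x)\ge\ell(0)\ge1$.

Some coordinate of the corresponding $u$ equals 1. Otherwise at least $k+1$ coordinates would lie strictly between 0 and 1, and the smallest face containing $x$ would have dimension at least $k$. So $\max_ix_i=2\theta(1-k/m)$, and (4.3) gives

$$L\ge1+2\theta(1-k/m).$$

Letting $\theta\uparrow1$ contradicts $L<3-2k/m$.

(b) Split the indices into $k$ groups of size $m/k$. Let $p_j$ be the vector equal to $k/m$ on the $j$th group and 0 elsewhere, and let $\Delta=\operatorname{conv}\{p_1,\dots,p_k\}$. Define $\hat g$ by (4.1) on the whole half-space $S\le0$, and by

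$$\hat g(y)=S(y)+\min\Big\{\tfrac12\big|y-\textstyle\sum_jt_jp_j\big|^2:\ t\ge0,\ \sum_jt_j=S(y)\Big\}$$

on $S\ge0$. The two definitions agree on $S=0$, and each is convex on its half-space. The minimum is homogeneous of degree two, and on $S=1$ it is half the squared distance to $\Delta$. So it is PLQ, with one piece for each of the $2^k-1$ nonempty faces of $\Delta$.

At a point $x$ with $S(x)=0$, the derivative along $\mathbf 1/m$ is $1-\max_ix_i$ on the side $S\le0$, by (4.2). On the other side it is $1-\max_j\langle p_j,x\rangle$. The jump is nonnegative, so $\hat g$ is convex.

The subgradients at points of $D$ are convex combinations of the vectors (4.2) and, at $x\in U$, of

$$x+\big(1-\max_j\langle p_j,x\rangle\big)\mathbf 1.$$

Any two coordinates of $x$ differ by at most 2. So each coordinate of this vector is at least $-1$. If $i$ lies in the $j$th group, the $i$th coordinate is at most $1+x_i-\langle p_j,x\rangle\le1+2(1-k/m)$. ∎

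The proof of (a) uses $\hat g$ only near the relative interior of one facet. Together with Proposition 2.3, it shows that 3 is the exact threshold for crossing a facet without exponential growth. The Euclidean threshold is obtained in the same way.

THEOREM 4.2. *For each $n\ge1$ there is a PLQ convex function with $2n$ pieces on a polytope $D\subset\mathbf R^{n+1}$, 1-Lipschitz for the Euclidean norm, with the following property. If all subgradients of an extension at points of $D$ have length at most $L<\sqrt2$, then the extension has at least $2^{(2-L^2)n+1}-1$ different quadratics.*

*Proof.* Put $r(x,t)=\|x\|_\infty-\sqrt n\,t$ and $D=\{(x,t):t\le0,\ r(x,t)\le1\}$, and let

$$g(x,t)=t+\max_{i,\pm}\frac{|x\pm\sqrt n\,te_i|^2}{2\sqrt n}.$$

This is convex and has $2n$ pieces. On each of them $\nabla g=(w/\sqrt n,1-r)$ for a vector $w$ with $\|w\|_\infty=r$. Hence $|\nabla g|^2\le r^2+(1-r)^2\le1$.

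Let an extension have $K$ different quadratics, and let $d$ be the largest integer with $2^{d+1}-1\le K$. Apply Section 3 to its restriction to $[-1,1]^n\times\mathbf R_+$. As before, $\ell(0)\ge1$, and $(x/\sqrt n,\ell(x))$ is a subgradient at $(x,0)$ when $\|x\|_\infty<1$. Theorem 3.3, with $T=[-\theta,\theta]^n$, gives a point with $\ell(x)\ge1$ and $|x|^2\ge\theta^2(n-d)$. Letting $\theta\uparrow1$ we get $L^2\ge2-d/n$, that is, $d\ge(2-L^2)n$. ∎

**5. Extensions with the smallest subgradient sets.** We now allow any number of pieces and ask whether the first inclusion in (2.1) can be an equality.

*Definition 5.1.* An extension is *$\epsilon$-tight* if $\partial\hat g(y)\subset\partial_0g(y)+\epsilon B$ for all $y\in D$. It is *tight* if this holds with $\epsilon=0$.

The constructions below use a function of two variables that adds curvature and a kink near a ray, without changing anything on a half-plane.

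LEMMA 5.2. *Given $A,\kappa,\delta>0$, there is a PLQ function $\gamma(\lambda,s)$ on $\mathbf R^2$, with seven pieces, such that:*

(a) *$\gamma=0$ for $s\le0$, and $\gamma$ is differentiable except on the ray $\lambda=0$, $s>0$, across which $\partial_\lambda\gamma$ jumps upward by at least $As$;*

(b) *the Hessian is at least $-\delta I$ on every piece, and at least $AI$ on the pieces that make up the sector $|\lambda|\le\kappa s$.*

*Proof.* Write $\psi_r(\lambda,s)=(\lambda+rs)_+^2-(\lambda-rs)_+^2$. For $s\ge0$ put

$$\gamma=A'\big[\psi_\kappa+4\kappa s\lambda_+-(2/R)\psi_{R\kappa}\big]+Cs^2.$$

The bracket vanishes when $|\lambda|\ge R\kappa s$, so $\gamma$ joins the zero function differentiably. The jump on the ray is $4\kappa A's$. The entry $\partial^2_{\lambda\lambda}\gamma$ is $2A'-4A'/R$ in the sector, and at least $-4A'/R$ elsewhere. Choose $A'$ large, then $R$ large, and finally $C$ large. ∎

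Our example is

$$g(x_1,x_2,z)=(x_1)_++z\,(x_2)_++x_1^2+x_2^2+z^2\tag{5.1}$$

on the prism

$$D=\{x_1+x_2\le0,\ x_1\ge-1,\ x_2\ge-1,\ 1\le z\le2\}.$$

It has three pieces, each with Hessian at least $I$, and it is strongly convex. Along the $z$-axis,

$$\partial_0g(0,0,z)=\operatorname{conv}\{(0,0),(1,0),(0,z)\}\times\{2z\}.\tag{5.2}$$

The third side of this triangle turns as $z$ varies.

THEOREM 5.3. *If an $\epsilon$-tight extension of* (5.1) *has $K$ pieces, then $9\epsilon(2K+1)\ge1$. In particular there is no tight extension. For $0<\epsilon\le1$ there is an $\epsilon$-tight extension with $O(1/\epsilon)$ pieces.*

*Proof.* Let $\varphi_z(\xi)$ be the directional derivative of the extension at $(0,0,z)$ in the direction $(\xi,1,0)$. By (2.1) and (5.2),

$$\max\{\xi,z\}\le\varphi_z(\xi)\le\max\{\xi,z\}+\sqrt5\,\epsilon\qquad(\xi,z\in[1,2]).$$

Each piece $P$ meets the $z$-axis in an interval, possibly empty or degenerate. At the inner points of this interval the tangent cone to $P$ is $C_P\times\mathbf R$, where the planar convex cone $C_P$ does not depend on $z$. The intervals $\{\xi:(\xi,1)\in C_P\}$ have at most $2K$ endpoints in all. So there is an interval $[a,b]\subset[1,2]$, of length at least $1/(2K+1)$, on which $\varphi_z$ is affine for all but finitely many $z$. With $c=(a+b)/2$ and such a $z\in(a,b)$,

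$$\tfrac12(z+b)\le\varphi_z(c)\le\max\{c,z\}+\sqrt5\,\epsilon.$$

Letting $z\to c$ gives $b-a\le4\sqrt5\,\epsilon$, which proves the lower bound.

For the upper bound, let $M$ be the least even integer with $M\ge1/\epsilon$. Let $f$ be the function that equals $\max\{0,x_1,zx_2\}$ when $z\in M^{-1}\mathbf Z\cap[\frac12,3]$ and is affine in $z$ between these values. It is PLQ with $O(M)$ pieces. It is convex in $(x_1,x_2)$ for fixed $z$, and convex in $z$ for fixed $(x_1,x_2)$. Each wall is horizontal or lies in a plane through the $z$-axis, so all jumps are nonnegative. Off the quadrant $x_1,x_2>0$ we have $f=(x_1)_++z(x_2)_+$, and on every piece $\partial^2_{zz}f=0$.

Take $\gamma$ from Lemma 5.2 with $\kappa=1$, $\delta=\frac12$ and $A$ large. Then

$$\hat f=f+x_1^2+x_2^2+z^2+\gamma(x_1-x_2,\,x_1+x_2)$$

has convex quadratics, both on and off the quadrant. So $\hat f$ is convex. It has $O(M)$ pieces and equals $g$ on $D$.

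At points of $D$ off the axis, $\partial\hat f=\partial_0g$. On the axis, the first two coordinates of $\partial\hat f$ range over a Minkowski convex combination of the triangles in (5.2) at the neighbouring grid values, and the third is $2z$. This set lies within $1/M$ of (5.2).

Finally, apply Proposition 2.2 to $\hat f$ on the box $[-2,2]^2\times[\frac12,3]$. The result is $\hat f(\pi y)+\|y-\pi y\|_1/\alpha$, where $\pi$ is the projection on the box. So the number of pieces is multiplied by at most 27. ∎

The failure is due to the piecewise linear-quadratic requirement alone. The finite convex amenable function $\max\{0,x_1,zx_2\}+x_1^2+x_2^2+z^2$ equals (5.1) on $D$ and has subdifferential $\partial_0g$ there.

For strongly convex functions, a turning edge is the only obstruction.

THEOREM 5.4. *A strongly convex PLQ function $g$ on a polytope $D\subset\mathbf R^m$ has a tight extension if and only if the edges of the polytopes $\partial_0g(y)$, $y\in D$, have only finitely many directions. This condition always holds when $m\le2$.*

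*Proof.* The directional derivative of an extension $\hat g$ at $y$ is linear on the tangent cones to its pieces. So each edge of $\partial\hat g(y)$ is normal to a facet of a piece, which proves necessity.

Triangulate a cube containing $D$ in its interior, in such a way that the pieces of $g$ are subcomplexes. If $y\in\operatorname{ri}\sigma$ for a simplex $\sigma\subset D$, then the edges of $\partial_0g(y)$ are orthogonal to $\sigma$, because the quadratics involved agree on $\sigma$. This gives the last assertion.

Now assume that there are finitely many edge directions. Let $d(y;\cdot)$ be the support function of $\partial_0g(y)$. Refine the triangulation along every hyperplane that contains some $\sigma\subset D$ and is orthogonal to one of these directions. Then subdivide barycentrically. For each $m$-simplex $\tau$ of the result, $\tau\cap D$ is empty or a face of $\tau$, and $d(y;\cdot)$ is linear on $\tau-y$ for $y\in\tau\cap D$.

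We first show that, if $\sigma=\tau\cap D$ is nonempty, there is a single piece $P\supset\sigma$ with

$$d(y;h)=\langle\nabla q_P(y),h\rangle\qquad(y\in\sigma,\ h\in\tau-y).\tag{5.3}$$

Fix $y_0\in\operatorname{ri}\sigma$, and let $P$ and $P'$ be pieces containing $\sigma$. For $w\in P$, the function

$$y\mapsto\langle\nabla q_P(y)-\nabla q_{P'}(y),\,w-y_0\rangle$$

is affine on $\sigma$. It is nonnegative there, because $g$ is convex and the difference of the gradients is orthogonal to $\sigma$. Since $P$ is solid, it follows that two gradients which agree at one point of $\operatorname{ri}\sigma$ agree on all of $\sigma$. At each point of $\operatorname{ri}\sigma$ some piece satisfies (5.3). The sets on which the different gradient functions do so are relatively closed and disjoint. By connectedness, one piece $P$ serves on all of $\operatorname{ri}\sigma$.

Let $y$ be any other point of $\sigma$. On $\tau-y$ we have $d(y;\cdot)=\langle v,\cdot\rangle$, where $v$ is the gradient at $y$ of some piece. The cone on which $g'(y;\cdot)=\langle v,\cdot\rangle$ is convex and solid, and it contains $y_0-y$. Its interior therefore meets the tangent cone at $y$ of some piece $P'\supset\sigma$, and then $v=\nabla q_{P'}(y)$. Passing to the limit from $\operatorname{ri}\sigma$ gives $\langle\nabla q_P(y),h\rangle\ge\langle v,h\rangle$ for $h\in\tau-y$. This proves (5.3).

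Next we define a PLQ function $f$ on the cube, quadratic on each simplex, by its values at the vertices and the midpoints of the edges. At such points in $D$, put $f=g$. At vertices outside $D$, and at midpoints of edges that miss $D$, put $f=0$. On an edge $[a,b]$ with $a\in D$ and $b\notin D$, choose the midpoint value so that $f'(a;b-a)=d(a;b-a)$.

By (5.3), $f|_\tau$ and $q_P$ agree on $\sigma$ and have the same gradient at each vertex of $\sigma$. So they have the same gradient on all of $\sigma$. Thus

$$f=g\quad\text{and}\quad f'(y;\cdot)=d(y;\cdot)\qquad\text{on }D.\tag{5.4}$$

It remains to make $f$ convex near $D$. Write $D=\{s_i\le0,\ i=1,\dots,r\}$ with $s_i$ affine, and let $s=\max_i(s_i)_+$. We form a finite family $\mathcal L$ of affine functions with unit gradients. For each $m$-simplex $\tau$ that meets $D$ but is not contained in it, include functions with orthonormal gradients whose common zero set is $\operatorname{aff}(\tau\cap D)$. For each $(m-1)$-simplex $\omega$ of the same kind, include a function vanishing on $\omega$.

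By Hoffman's bound [3], on any simplex that meets $D$ the distance to its intersection with $D$ is at most a constant times $s$. This has two consequences. First, there is a $\kappa$ such that the functions chosen for $\tau$ satisfy $|\lambda|<\kappa s$ on $\tau\setminus D$. Second, the jump of the normal derivative of $f$ across $\omega$ is at least $-Cs$ for some $C$. Indeed, this jump is affine on $\omega$, and by (5.4) it is nonnegative on $\omega\cap D$. Put

$$\hat f=f+\sum_{\lambda\in\mathcal L}\sum_{i=1}^r\gamma(\lambda,s_i).$$

Let $\mu>0$ be a lower bound for the eigenvalues of the Hessians of $g$. Choose $\delta$ so small that the negative contributions allowed by Lemma 5.2(b) add up to at most $(\mu/2)I$. At each point of $\tau\setminus D$, use an index $i$ with $s_i=s$. This shows that the Hessians of $\hat f$ on $\tau$ are at least

$$\nabla^2f|_\tau+A\Pi-(\mu/2)I,$$

where $\Pi$ is the orthogonal projection on the normal space of $\tau\cap D$. Along $\tau\cap D$ the Hessian of $f$ is at least $\mu I$. So this matrix is positive definite for large $A$. If also $A\ge C$, Lemma 5.2(a) makes every jump nonnegative on the simplices that meet $D$.

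Thus $\hat f$ is convex on a polytope containing $D$ in its interior. It still satisfies (5.4), since the added terms and their gradients vanish on $D$. Applying Proposition 2.2 on that polytope gives a tight extension of $g$. ∎

Strong convexity was used only in the last step, to absorb the negative curvature of $\gamma$. We do not know whether the condition of Theorem 5.4 is sufficient without it.
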